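# How Well Can a Gaussian Process on Distribution Functions Extrapolate? Sharp Bounds by Gaussian Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Samir, Loubes, Yao and Bachoc index a Matérn Gaussian process by distribution functions through the Fisher–Rao logarithm map. We ask how well this model, with known covariance, predicts at a deformation outside its training class. Suppose that the class is convex in the tangent space and fully observed, and that the target lies at positive distance from it, on a line that meets it in a segment. We prove that the kriging variance is of order $(1+w)^{-2\nu}$, where $w$ is the Gaussian width of the class and $\nu$ is the Matérn smoothness. The constants do not depend on the dimension, and the lower bound needs neither convexity nor the segment. We also consider $n$ optimally placed observations, exact or noisy, from a ball of $s$-Hölder log-densities. At an $s$-Hölder target outside the ball, the mean squared error is of order $(\log n)^{-\nu(1-2s)}$ for $s<1/2$, $(\log\log n)^{-2\nu}$ for $s=1/2$, and $1$ for $1/2<s\le1$.

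**Keywords:** Gaussian process; Kriging; Gaussian width; Functional data.

## 1 Introduction

In the regression model of [12], a curve $I^\star\circ F$ is represented by its deformation $F$, and its label by a Gaussian variable $Z(F)$. The deformations are mapped into a tangent space of the Hilbert sphere, where a Matérn covariance is used. The authors show that all the covariance parameters are microergodic, by placing inputs along infinitely many orthogonal directions. It is natural to ask what this abundance of directions does for prediction.

In $\mathbb R^d$, the Matérn kriging variance stays positive at any point separated from the design. This is the no-empty-ball property of Vazquez and Bect [14], and it is related to local nondeterminism [9]. The usual proofs use a bump function and give constants that depend on $d$. Analytic covariances behave in the opposite way [6]. In infinite dimension, Lévy [7] found that his Brownian motion is determined by its values on any ball, and Berman [1] proved an analogue for isotropic processes on the Hilbert sphere. These results describe the two extremes. To our knowledge, the size of the error between them has not been determined.

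**Applications.** A training population may contain only mild deformations, while a new subject presents a stronger one. Our results identify the feature of the training class that controls the error at this subject, and the number of observations needed to benefit from it.

### 1.1 Contribution

- We give a dimension-free lower bound on the kriging variance for every training class.
- We give an upper bound of the same order in the width for convex classes, at targets aligned with a segment of the class.
- We find the exact order of the error of optimal $n$-point designs in Hölder classes, at Hölder targets outside the class.

Section 2 sets up the problem, Section 3 states the results and Section 4 gives examples. Section 5 concludes. The proofs are in the Appendix.

## 2 Framework

### 2.1 Problem Formulation

Let $\mathcal F$ be the set of absolutely continuous distribution functions on $[0,1]$ with $F'>0$ almost everywhere. Let $\mathcal E$ be the space of mean-zero functions in $L^2[0,1]$, with norm $|\cdot|$. As in [12], we represent $F$ by
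$$x_F=\log_1\sqrt{F'}=\frac{\beta}{\sin\beta}\big(\sqrt{F'}-\cos\beta\big)\in\mathcal E,\qquad \cos\beta=\int_0^1\sqrt{F'} .$$
Then $|x_F|=\beta<\pi/2$ and $\sqrt{F'}=\cos\beta+\beta^{-1}(\sin\beta)\,x_F$.

Let $Z$ be a centered Gaussian process on $\mathcal E$ with covariance $K(|x-y|)$, and put $Z(F)=Z(x_F)$. We assume throughout that, for a probability density $\kappa$ and some $\nu>0$,
$$K(t)=\int_0^\infty e^{-\lambda t^2/2}\kappa(\lambda)\,d\lambda,\qquad \kappa(\lambda)\asymp\lambda^{-\nu-1}\ \text{ on }[1,\infty).\tag{1}$$
The unit-variance Matérn covariance satisfies (1), with $\kappa(\lambda)\propto\lambda^{-\nu-1}e^{-\alpha^2/(2\lambda)}$. So does $e^{-t^{2\nu}}$ for $0<\nu<1$.

For a nonempty training set $E\subset\mathcal E$, we study
$$V(x\mid E)=\operatorname{Var}\big(Z(x)\mid Z(y),\ y\in E\big).$$

### 2.2 Background and Spectral Representation

The Gaussian width of $E$ is
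$$w(E)=\sup_{S\subset E\text{ finite}}\mathbb E\max_{y\in S}\langle g,y\rangle,$$
where $g$ is standard Gaussian on the span of $S$.

On a subspace identified with $\mathbb R^d$, put $\omega=\sqrt\Lambda\,g$, where $\Lambda$ has density $\kappa$ and is independent of $g$. Then
$$\mathbb E\Big|\sum_j c_jZ(y_j)\Big|^2=\mathbb E\Big|\sum_j c_je^{i\langle y_j,\omega\rangle}\Big|^2.\tag{2}$$
By Hilbert space duality, for $x\in\mathbb R^d$ and $E\subset\mathbb R^d$,
$$V(x\mid E)^{1/2}=\sup\big\{|\varphi(x)|:\ \varphi(y)=\mathbb E[he^{i\langle y,\omega\rangle}],\ \mathbb E|h|^2\le1,\ \varphi=0\text{ on }E\big\}.\tag{3}$$

## 3 Extrapolation on $\mathcal F$

### 3.1 Bounds on the Kriging Variance

The results of this subsection hold in any real Hilbert space, including $\mathbb R^d$.

**Theorem 1.** *There is $c>0$, depending only on $K$, such that whenever $\delta=\operatorname{dist}(x,E)>0$,*
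$$V(x\mid E)\ge c\Big(1+\frac{w(E\cup\{x\})}{\delta^2}\Big)^{-2\nu}.$$

**Theorem 2.** *Let $E$ be convex, with $\operatorname{diam}(E\cup\{x\})\le D$. Assume that $E$ contains a closed segment of length $\ell>0$ whose line passes through $x$. Then*
$$V(x\mid E)\le C\,(1+w(E))^{-2\nu},$$
*where $C$ depends only on $K$, $D$ and $\ell$.*

We have $w(E\cup\{x\})\le w(E)+D$. Under the assumptions of both theorems, therefore,
$$\boxed{\,V(x\mid E)\asymp(1+w(E))^{-2\nu}\,}$$
with constants depending only on $K,D,\ell,\delta$. For inputs from $\mathcal F$ we can always take $D=\pi$. The limiting case $w(E)=\infty$ gives $V=0$, which is determinism in the sense of Lévy.

Theorem 2 rests on an estimate for the wave equation. Let $B\subset\mathbb R^d$. Let $\Lambda\ge0$ be *any* random variable independent of $g$, and put $\omega=\sqrt\Lambda g$ and $r=|\omega|/\sqrt d$. Call $(\Lambda,h)$ *admissible for $B$* if $\mathbb E|h|^2\le1$ and $\varphi(y)=\mathbb E[he^{i\langle y,\omega\rangle}]$ vanishes on $B$. For a probability measure $\mu$, set
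$$\hat\mu(\omega)=\int e^{i\langle y,\omega\rangle}d\mu(y),\qquad U_\mu(t)=\mathbb E\big[h\,\hat\mu(\omega)\cos(tr)\big].$$
Thus $U_\mu$ is the $\mu$-average of the solution of $\partial_t^2u=\Delta u/d$ that starts from $\varphi$ at rest.

**Proposition 1.** *There are absolute constants $c,C>0$ with the following property. Let $B\subset\mathbb R^d$ be compact and convex, with nonempty interior, diameter at most $D$ and width $w\ge CD$. Then there is a probability measure $\mu$ on $B$ such that, for every admissible pair,*
$$|U_\mu(t)|\le e^{-cw^2/D^2}\qquad(|t|\le cw).$$

Finite speed of propagation only gives a time equal to $\sqrt d$ times the inradius of $B$. Proposition 1 replaces the inradius by a multiple of the mean width, at the cost of an exponentially small error.

### 3.2 Asymptotic Properties

Write $[v]_s=\sup_{t\ne t'}|v(t)-v(t')|/|t-t'|^s$, and let
$$\mathcal F_{s,b}=\{G\in\mathcal F:[\log G']_s\le b\}.$$
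We observe $y_j=Z(F_j)+\epsilon_j$, where the $\epsilon_j$ are independent $\mathcal N(0,\rho)$ variables, independent of $Z$. Define
$$e_n(F)=\inf_{F_1,\dots,F_n\in\mathcal F_{s,b}}\operatorname{Var}\big(Z(F)\mid y_1,\dots,y_n\big).$$

**Theorem 3.** *Let $0<s\le1$, $b>0$ and $\rho\ge0$. Let $F\in\mathcal F$ satisfy $b<[\log F']_s<\infty$. Then, as $n\to\infty$,*
$$e_n(F)\asymp\begin{cases}(\log n)^{-\nu(1-2s)},& s<1/2,\\ (\log\log n)^{-2\nu},& s=1/2,\\ 1,& s>1/2,\end{cases}$$
*with constants depending on $K,s,b,\rho,F$.*

The lower bounds hold for every design, hence also for random designs independent of $Z$ and the noise. The upper bounds are attained by designs adapted to $F$. Rougher training deformations give better rates, and noise does not change the order.

## 4 Examples

**Piecewise linear deformations.** Divide $[0,1]$ into $d$ equal cells. Let $h_j$ equal $1$ and $-1$ on the two halves of cell $j$, and $0$ elsewhere. Take $E=\{\sum_j c_jh_j:|c_j|\le1/8\}$ and $x=\frac14\sum_j h_j$. These points all represent elements of $\mathcal F$. Here $\delta=1/8$, $\ell=1/4$ and $w(E)\asymp\sqrt d$. Hence $V(x\mid E)\asymp d^{-\nu}$, although the distance to the target does not change with $d$.

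**Shape matters.** In $\mathbb R^d$ with $d\ge2$, take $x=(2,0,\dots,0)$. The variance is of order $d^{-\nu}$ given the Euclidean unit ball, and of order $(\log d)^{-\nu}$ given the $\ell^1$ unit ball.

**The segment assumption cannot be removed.** If $x$ is a unit vector orthogonal to $E$, then $Z(x)-Z(-x)$ is independent of the observations. Thus $V(x\mid E)\ge(1-K(2))/2$, whatever the width.

## 5 Conclusion

For convex classes and aligned targets, the order of the Matérn extrapolation error is governed by the Gaussian width. In Hölder classes of deformations, optimal designs extrapolate consistently to Hölder targets exactly when $s\le1/2$, at the rates of Theorem 3. We have not determined the sharp dependence on $\delta$ and $\ell$, the rates for independent sampling from a fixed law, or the effect of estimating the covariance.

## A Proofs

The constants $c,C$ may change from line to line. Put $N_n=2^{2^n}$. We use three published results.

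**(R1) Matrix deviation** [15, Theorem 9.1.1]. If $G$ is a $k\times d$ standard Gaussian matrix and $S\subset\mathbb R^d$ is finite, then
$$\mathbb E\max_{y\in S}\big||Gy|-\sqrt k|y|\big|\le C_0\,\mathbb E\max_{y\in S}|\langle g,y\rangle|,$$
where $C_0$ is absolute.

**(R2) Talagrand's growth theorem**, combined with the generic chaining bound [13, Sections 2.2–2.3]. Let $T\subset\mathbb R^d$ be bounded. Let $\Phi_n$, $n\ge0$, be finite nonnegative functions on the nonempty subsets of $T$, nondecreasing in the set and nonincreasing in $n$. Assume that
$$\Phi_n\Big(\bigcup_jH_j\Big)\ge c_*a2^{n/2}+\min_j\Phi_{n+1}(H_j)$$
whenever $a>0$, the points $t_1,\dots,t_{N_{n+1}}\in T$ have mutual distances in $[a,8a]$, and each $H_j$ lies in the ball of radius $a/4$ about $t_j$. Then $w(T)\le C(\Phi_0(T)/c_*+\operatorname{diam}T)$, with $C$ absolute.

**(R3) The two-constants theorem** [11]. Suppose that an entire function is bounded by $M$ on a disc and by $\eta$ on a segment $I$ in that disc. At a point $z$ of the disc it is then bounded by $\eta^\gamma M^{1-\gamma}$, where $\gamma$ is the harmonic measure of $I$ at $z$ in the slit disc. For the unit disc and $I=[-1,0]$, we have $\gamma=1-\frac4\pi\arctan\sqrt z\ge3/4$ when $0<z\le1/36$.

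### Proof of Theorem 1

We lift a bump function through a random projection, in the spirit of turning bands [8].

Take $x=0$ and assume $w=w(E\cup\{0\})<\infty$. Note that $w\ge\delta/\sqrt{2\pi}$. Fix $y_1,\dots,y_n\in E$, spanning a space $\mathbb R^d$, and real numbers $c_1,\dots,c_n$. Put $y_0=0$, $c_0=1$ and
$$Q(\lambda)=\mathbb E\Big|\sum_{j=0}^nc_je^{i\sqrt\lambda\langle y_j,g\rangle}\Big|^2.$$
By (2), it suffices to bound $\int Q\kappa$ from below.

Let $k=\lceil(8C_0w/\delta)^2\rceil\le Cw^2/\delta^2$. We have $\mathbb E\max_j|\langle g,y_j\rangle|\le2w$. By (R1) and Markov's inequality, the event
$$A=\{|Gy_j|\ge\sqrt k\,\delta/2\text{ for all }j\ge1\}$$
has probability at least $1/2$. On $A$, each $Gy_j$ with $j\ge1$ has a coordinate of modulus at least $\delta/2$.

Fix a law with finite moments of all orders whose characteristic function vanishes outside $(-1/2,1/2)$. Let $\delta\eta\in\mathbb R^k$ have independent coordinates with this law. Put $R=1+w/\delta^2$, and let $\tau$ be uniform on $[R^2,2R^2]$. Take $G,\eta,\tau,g$ independent and set $\Omega=G^{\mathsf T}\eta+\sqrt\tau\,g$. Integrating first over $\eta$ gives
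$$\mathbb E\Big[\mathbf 1_A\sum_{j=0}^nc_je^{i\langle y_j,\Omega\rangle}\Big]=\mathbb P(A)\ge\tfrac12 .$$

Given $(\eta,\tau)$, the vector $\Omega$ has law $\mathcal N(0,\Lambda'I)$ with $\Lambda'=|\eta|^2+\tau$. The density $q$ of $\Lambda'$ is supported in $[1,\infty)$ and bounded by $R^{-2}$. By Cauchy–Schwarz,
$$\tfrac14\le\Big(\int Q^{1/2}q\Big)^2\le\int Q\kappa\cdot\int\frac{q^2}{\kappa},\qquad \int\frac{q^2}{\kappa}\le CR^{-2}\,\mathbb E\Lambda'^{\,\nu+1}.$$
Minkowski's inequality bounds the $L^{\nu+1}$ norm of $\Lambda'$ by $Ck/\delta^2+2R^2\le CR^2$. Hence $\int Q\kappa\ge cR^{-2\nu}$. ∎

### Proof of Proposition 1

A translation only changes the phase of $h$, so we assume $0\in B$. Put $T=B/2$, so that $T+T=B$.

For nonempty $H\subset T$, let $\Phi_n(H)$ be the supremum of the $\tau\ge0$ with the following property: some probability measure $\mu$ on $\overline{\operatorname{conv}}\,H$ satisfies $|U_\mu|\le N_n^{-1/4}$ on $[-\tau,\tau]$ for all admissible pairs. The value $\tau=0$ always qualifies. These functionals have the monotonicity required in (R2).

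**Lemma 1.** *There are absolute constants $n_0$ and $c_2>0$ with the following property. Let $n\ge n_0$ and $m=N_{n+1}$. Let $H_1,\dots,H_m\subset T$ be nonempty, and assume that points of different sets $\overline{\operatorname{conv}}\,H_j$ are at distances in $[a,17a]$, with $a>0$. Then*
$$\Phi_n\Big(\bigcup_jH_j\Big)\ge c_2a\sqrt{\log m}+\min_j\Phi_{n+1}(H_j).$$

*Proof.* Comparing volumes gives $m\le35^d$, so $\log m\le4d$. For a probability measure $\mu$, write
$$Q_\mu(\lambda)=\mathbb E|\hat\mu(\sqrt\lambda g)|^2=\iint e^{-\lambda|y-y'|^2/2}\,d\mu(y)\,d\mu(y').$$
Put $\Gamma=a\sqrt{\log m}$ and $H=\bigcup_jH_j$.

*Step 1: $\Phi_n(H)\ge c_1\Gamma$ for an absolute constant $c_1\in(0,1/48]$.*

Choose one point in each $H_j$, and let $Y_0,Y_1,\dots$ be independent and uniform on these points. Let $\mu$ be the law of $(1-p)\sum_{j\ge0}p^jY_j$, with $p=1/36$. If two such sequences first differ at index $j$, their sums are at distance at least $p^ja(1-18p)=p^ja/2$. Therefore
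$$Q_\mu(\lambda)\le\sum_{j\ge0}m^{-j}e^{-\lambda p^{2j}a^2/8}.$$

Let $k=\lfloor(\log m)/40\rfloor$. For $n_0$ large, we have $(\log m)/80\le k\le d$ and $p^{-4k}\le\sqrt m/2$. Also
$$\mathbb E(|g|^2/d)^{4k}=\prod_{j<4k}(1+2j/d)\le9^{4k}.$$
Using Cauchy–Schwarz and $|\hat\mu|\le1$, and then maximizing each term over $\lambda$, we get
$$\mathbb E\big[r^{4k}|\hat\mu(\omega)|^2\mid\Lambda=\lambda\big]\le(9\lambda)^{2k}\sum_{j\ge0}m^{-j/2}e^{-\lambda p^{2j}a^2/16}\le(Ck/a^2)^{2k}.$$
Consequently $\mathbb E[r^{2k}|h\hat\mu(\omega)|]\le(Ck/a^2)^k$.

The function $y\mapsto\int\varphi(y+y')\,d\mu(y')$ is thus of class $C^{2k}$. It vanishes on $T$, which is the closure of its interior and contains $0$. Applying $(\Delta/d)^j$ at $0$ gives $\mathbb E[h\hat\mu(\omega)r^{2j}]=0$ for $j<k$. Taylor's formula for the cosine now yields
$$|U_\mu(t)|\le\frac{t^{2k}}{(2k)!}\Big(\frac{Ck}{a^2}\Big)^k\le\Big(\frac{Ct^2}{ka^2}\Big)^k.$$
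This is at most $1/m$ for $|t|\le c_1\Gamma$, if $c_1$ is small enough.

*Step 2: if $0<\sigma\le\Gamma/48$ and $\sigma\le\tau<\min_j\Phi_{n+1}(H_j)$, then $\Phi_n(H)\ge\tau+\sigma/36$.*

Choose $\mu_j$ on $\overline{\operatorname{conv}}\,H_j$ with $|U_{\mu_j}|\le m^{-1/4}$ on $[-\tau,\tau]$ for all admissible pairs. Their average $\mu$ satisfies the same bound, and
$$Q_\mu(\lambda)\le m^{-1}+e^{-\lambda a^2/2}.$$
Let $\lambda_0=2a^{-2}\log m$ and $R=4\sqrt{\lambda_0}\le6a^{-1}\sqrt{\log m}$. Splitting according to whether $\Lambda\ge\lambda_0$, we find
$$\mathbb E\big[|\hat\mu(\omega)|^2\mathbf 1_{r>R}\big]\le\frac2m+\mathbb P(|g|>4\sqrt d)\le\frac2m+e^{-9d/2}\le\frac3m.$$

The entire function $\tilde U(z)=\mathbb E[h\hat\mu(\omega)\cos(zr)\mathbf 1_{r\le R}]$ therefore differs from $U_\mu$ by at most $m^{-1/4}$ on $\mathbb R$. It is bounded by $2m^{-1/4}$ on $[\tau-\sigma,\tau]$, and by $e^{R\sigma}\le m^{1/8}$ on the disc $|z-\tau|\le\sigma$. By (R3), for $\tau\le t\le\tau+\sigma/36$ and $n_0$ large,
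$$|U_\mu(t)|\le m^{-1/4}+(2m^{-1/4})^{3/4}m^{1/32}\le m^{-1/8}=N_n^{-1/4}.$$
Since $U_\mu$ is even, Step 2 follows.

If $\min_j\Phi_{n+1}(H_j)\le c_1\Gamma/2$, apply Step 1. Otherwise apply Step 2 with $\sigma=c_1\Gamma/2$ and let $\tau$ increase to the minimum. This proves the lemma with $c_2=c_1/72$. ∎

Lemma 1, applied with $a/2$, gives the growth condition of (R2) for $n\ge n_0$, with $c_*=c_2/2$. Fix $n_1\ge n_0$, and suppose first that $\Phi_{n_1}(T)<\infty$. For $n<n_1$, replace $\Phi_n$ by
$$\Phi_{n_1}+c_*D\sum_{j=n}^{n_1-1}2^{j/2}.$$
Since $a\le D$ in (R2), the growth condition now holds for all $n$. Hence, with $C_2$ absolute,
$$w/2=w(T)\le C_2\big(\Phi_{n_1}(T)+D2^{n_1/2}\big).$$
This inequality is trivial if $\Phi_{n_1}(T)=\infty$.

Choose the largest $n_1$ with $C_2D2^{n_1/2}\le w/4$. We have $n_1\ge n_0$ when $w/D$ exceeds an absolute constant. Then $\Phi_{n_1}(T)\ge w/(4C_2)$ and $N_{n_1}^{-1/4}\le e^{-cw^2/D^2}$, which proves the proposition. ∎

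### Proof of Theorem 2

Constants may now depend on $K,D,\ell$. Take $x=0$. By monotonicity of $V$ and the definition of the width, it suffices to treat a polytope $E$ containing the segment. Its affine hull contains $0$, so it is a linear space $\mathbb R^d$. Since $V\le1$, we may assume that $w=w(E)$ is large.

*Averaging over dilates.* Let $u$ be the midpoint of the segment. Put $\varepsilon=\ell/(8D)$, $B=(1-\varepsilon)u+\varepsilon E$ and $I=[1-\varepsilon,1]$. For $z\in I$,
$$zB=(1-z\varepsilon)z'u+z\varepsilon E,\qquad z'=\frac{z(1-\varepsilon)}{1-z\varepsilon}\in[1-2\varepsilon,1].$$
The point $z'u$ belongs to the segment, so $zB\subset E$. Also $w(B)=\varepsilon w$.

Let $\varphi$ and $h$ be as in (3). For each $z\in I$, the pair $(z^2\Lambda,h)$ is admissible for $B$. Proposition 1 gives a single measure $\mu$ on $B$ and a constant $c_3>0$ such that
$$\big|\mathbb E[h\hat\mu(z\omega)\cos(tr)]\big|\le e^{-c_3w^2}\qquad(z\in I,\ |t|\le c_3w).\tag{4}$$

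*Isolating low frequencies.* Let $\theta\in(0,1)$, to be chosen below, and put $R=\theta w$. Let $\psi$ be the convolution of $\mathbf 1_{[-2R,2R]}$ with the $\mathcal N(0,\theta)$ density:
$$\psi(r)=\frac1\pi\int_{\mathbb R}\frac{\sin2Rt}{t}\,e^{-\theta t^2/2}\cos(tr)\,dt.$$
Then $0\le\psi\le1$. Moreover, $\psi\le e^{-\theta w^2/2}$ on $[3R,\infty)$ and $1-\psi\le2e^{-\theta w^2/2}$ on $[0,R]$. Consider the entire function
$$\Theta(z)=\mathbb E\big[h\hat\mu(z\omega)\psi(r)\mathbf 1_{r\le3R}\big].$$
Split the integral defining $\psi$ at $|t|=c_3w$ and use (4). This gives $|\Theta|\le C_\theta e^{-c_4\theta w^2}$ on $I$, where $c_4>0$ does not depend on $\theta$.

*Continuing to the target.* If $\vartheta$ is uniform on the unit sphere of $\mathbb R^d$, then $\mathbb Ee^{\langle v,\vartheta\rangle}\le e^{|v|^2/(2d)}$. Since $|y|\le D$ on $B$, we obtain for $|z|\le2$
$$|\Theta(z)|^2\le\sup_{y\in B}\mathbb E\big[e^{-2(\operatorname{Im}z)\langle y,\omega\rangle}\mathbf 1_{r\le3R}\big]\le e^{72D^2\theta^2w^2}.$$
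By (R3), there is $\gamma=\gamma(\varepsilon)>0$ such that
$$|\Theta(0)|\le C_\theta\exp\big(-\gamma c_4\theta w^2+36D^2\theta^2w^2\big).$$
We fix $\theta$ so small that the right side is at most $Ce^{-cw^2}$.

Finally,
$$|\varphi(0)-\Theta(0)|\le2e^{-\theta w^2/2}+\mathbb P(r>R)^{1/2}.$$
By (1), $\mathbb P(\Lambda>\lambda)\le C\lambda^{-\nu}$ for all $\lambda>0$. Hence
$$\mathbb P(r>R)\le CR^{-2\nu}\,\mathbb E(|g|^2/d)^\nu\le CR^{-2\nu},$$
uniformly in $d$. Thus $|\varphi(0)|\le Cw^{-\nu}$, and (3) concludes the proof. ∎

### Proof of Theorem 3

Put $x=x_F$ and $E=\{x_G:G\in\mathcal F_{s,b}\}$.

**Lower bounds.** For $G\in\mathcal F_{s,b}$ we have $e^{-b}\le G'\le e^b$. So $[\cdot]_s$ is bounded on $E$, and likewise $[x]_s<\infty$. The set $E$ is compact by the Arzelà–Ascoli theorem. Since $G\mapsto x_G$ is injective, $\operatorname{dist}(x,E)>0$.

The Haar coefficients at level $j$ of the elements of $E\cup\{x\}$ are bounded by $C2^{-j(s+1/2)}$. The components at levels $j\ge J$ therefore have total norm at most $C2^{-Js}$. For $S\subset E$ with at most $n$ points, it follows that
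$$w(S\cup\{x\})\le C\sum_{j<J}2^{j(1/2-s)}+C2^{-Js}\sqrt{\log(n+1)}.$$
Take $2^J\asymp\log n$. The right side is of order $(\log n)^{1/2-s}$, $\log\log n$ or $1$ in the three cases. Noise can only increase the conditional variance, so Theorem 1 gives the lower bounds.

**Upper bounds.** Only $s\le1/2$ requires proof. Theorem 2 does not control the size of the kriging weights, so we construct a predictor directly. The *mass* of a trigonometric polynomial is the sum of the moduli of its coefficients. The following filter uses Hoeffding's decomposition of symmetric unbiased estimators [5].

**Lemma 2.** *There are absolute constants $A\in\mathbb N$ and $C$ with the following property. For each integer $k\ge7$ and each $a>0$, there is a real, even trigonometric polynomial $\Psi$ on $\mathbb R^{Ak}$, with frequencies in $\{-a,0,a\}^{Ak}$ and mass at most $C^k$, such that $q(\lambda)=\mathbb E\Psi(\sqrt\lambda g)$ satisfies:*

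1. *$\operatorname{Var}\Psi(\sqrt\lambda g)\le q(\lambda)(1-q(\lambda))$ for all $\lambda\ge0$;*
2. *$q(\lambda)\ge3/4$ if $ak\sqrt\lambda\le1/4$, and $q(\lambda)\le1/4$ if $ak\sqrt\lambda\ge7$.*

*Proof.* Put $M=Ak$, with $A\ge4$. For $\omega=\sqrt\lambda g$, the variables $X_j=(1-\cos a\omega_j)/2$ are independent. Their mean is $u=(1-e^{-a^2\lambda/2})/2\le1/2$, and their variance is $(1-e^{-a^2\lambda})^2/8\le2u^2$.

Define polynomials $P$ and $p$, of degrees less than $k$ and $2k$, by
$$P(\sin^2\vartheta)=\Big(\frac{\sin k\vartheta}{k\sin\vartheta}\Big)^2,\qquad p(u)=(1-u)^kP(u).$$
Both take values in $[0,1]$ on $[0,1]$, and $p(0)=1$. We have
$$1-8k^2u\le p(u)\le\frac1{k^2u},$$
where the first bound is Markov's inequality for the derivative of a polynomial.

Replace each monomial $u^j$ of $p$ by the average of all products of $j$ distinct variables among $X_1,\dots,X_M$. Call the result $\Psi_p$, and put $\Psi=\frac18+\frac34\Psi_p$. Then $q=\frac18+\frac34p(u)$. Property 2 follows from $\min(a^2\lambda,1)/8\le u\le a^2\lambda/4$. Each $X_j$ has mass $1$. The coefficients of $p$ have total modulus at most $C^k$, because $p$ is bounded by $1$ on $[0,1]$. This gives the bound on the mass.

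Expanding in the centered variables $X_j-u$ gives
$$\operatorname{Var}\Psi_p=\sum_{1\le l<2k}\frac{p^{(l)}(u)^2(\operatorname{Var}X_1)^l}{l!\,M(M-1)\cdots(M-l+1)}\le\Sigma(A):=\sum_{l\ge1}\frac{p^{(l)}(u)^2}{l!}\Big(\frac{4u^2}{Ak}\Big)^l.$$
Assume $u>0$. Let $\zeta$ be a standard complex Gaussian variable and put $z=u(1+2\zeta/\sqrt{Ak})$. Orthogonality of the powers of $\zeta$ gives $\Sigma(A)\le\mathbb E|p(z)|^2$.

The Bernstein–Walsh inequality [11] states that $|P(z)|\le e^{k\mathcal G(z)}$, where $\mathcal G(z)=2|\operatorname{Im}\arcsin\sqrt z|$ is the Green function of $\mathbb C\setminus[0,1]$. We have $\mathcal G(z)\le C|z-u|/\sqrt u$. For $|z-u|\le u/2$ this follows by differentiating $\arcsin\sqrt z$. Otherwise it follows from $\mathcal G(z)\le C\operatorname{dist}(z,[0,1])^{1/2}$. Since also $|1-z|\le e^{-u+|z-u|}$,
$$|p(z)|\le\exp\big(-ku+C\sqrt{ku/A}\,|\zeta|\big)\le\exp\big(C^2|\zeta|^2/(4A)\big).$$
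Hence $\Sigma(A_0)\le2$ for some absolute integer $A_0\ge4$. For $A=20A_0$, termwise comparison gives $\Sigma(A)\le1/10$. Property 1 follows because $q(1-q)\ge7/64$. ∎

*Step 1: a box inside the class.* Let $v\in\mathcal E$ satisfy $[v]_s\le\min(1,b)/4$. Then $\|v\|_\infty\le1/4$, so $\phi=\cos|v|+|v|^{-1}(\sin|v|)v\ge1/2$. Also $[\log\phi^2]_s\le4[v]_s\le b$. Thus $v\in E$.

Take a compactly supported $C^1$ orthonormal wavelet [4]. For large $j$, at least $2^{j-1}$ wavelets of level $j$ are supported in $[0,1]$, and they have mean zero. Group them in pairs, and choose in the span of each pair a unit vector orthogonal to $x$. This gives orthonormal functions $\psi_{jl}$, $1\le l\le2^{j-2}$, all orthogonal to $x$.

If $|c_{jl}|\le2^{-j(s+1/2)}$, the increments of $\sum_lc_{jl}\psi_{jl}$ are at most $C2^{-js}\min(1,2^j|t-t'|)$. The sum of these bounds over $j$ is at most $C|t-t'|^s$. So there is $\varepsilon\in(0,1)$ such that all finite sums
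$$tx+\sum_{j,l}c_{jl}\psi_{jl},\qquad0\le t\le\varepsilon,\quad|c_{jl}|\le a_j:=\varepsilon2^{-j(s+1/2)},\tag{5}$$
belong to $E$.

*Step 2: a majority vote.* We amplify Lemma 2 by a majority polynomial, a device familiar from approximate polynomial degree [3].

Let $J$ be large. Use the single level $j=J$ if $s<1/2$, and all levels $J/2\le j\le J$ if $s=1/2$. Let $W=\sum_j2^{j(1/2-s)}$, summed over these levels. Put $R=\theta W$, where $\theta\in(0,1)$ will be fixed below.

For large $J$ we have $a_jR\le1$ at these levels. So $k_j=\lceil7/(a_jR)\rceil$ satisfies $k_j\ge7$ and $7\le a_jk_jR\le14$. Divide the functions $\psi_{jl}$ of level $j$ into blocks of size $Ak_j$, discarding the remainder. For large $J$, the total number $N$ of blocks satisfies
$$N\ge cWR=cR^2/\theta,$$
with $c$ independent of $\theta$.

Apply Lemma 2, with parameters $(k_j,a_j)$, to the coordinates $\langle\psi_{jl},\omega\rangle$ of each block. This gives $\Psi_1,\dots,\Psi_N$. Set
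$$\Psi=\sum_{\substack{S\subset\{1,\dots,N\}\\|S|>N/2}}\ \prod_{l\in S}\Psi_l\prod_{l\notin S}(1-\Psi_l).$$
Its mass is at most $\exp(C2^J)$.

Write $\mathbb E_\lambda$ for expectation given $\Lambda=\lambda$, under which the $\Psi_l$ are independent. The second moment of a multi-affine function of independent variables is nondecreasing in their variances when the means are fixed. By property 1, we can therefore bound $\mathbb E_\lambda\Psi^2$ and $\mathbb E_\lambda(1-\Psi)^2$ by replacing the $\Psi_l$ with Bernoulli variables of the same means. Both quantities are thus at most $1$. Property 2 and Hoeffding's inequality give
$$\mathbb E_\lambda(1-\Psi)^2\le e^{-N/8}\ \text{ if }\sqrt\lambda\le R/56,\qquad\mathbb E_\lambda\Psi^2\le e^{-N/8}\ \text{ if }\sqrt\lambda\ge R.\tag{6}$$

*Step 3: extrapolation along $x$.* Put $\xi=\langle x,\omega\rangle$ and $L=\lceil60R^2\rceil$. Interpolate $t\mapsto e^{it\xi}$ by a polynomial at the nodes $\varepsilon l/L$, $0\le l\le L$, and call its value at $t=1$ by the name $\Pi(\xi)$. The Lagrange formula shows that $\Pi$ has mass at most $(2e/\varepsilon)^L$. The Hermite–Genocchi remainder formula gives
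$$|e^{i\xi}-\Pi(\xi)|\le\frac{|\xi|^{L+1}}{(L+1)!}.$$
Since $|x|<2$, we obtain for $\sqrt\lambda\le R$
$$\mathbb E_\lambda|e^{i\xi}-\Pi|^2\le\frac{(8R^2)^{L+1}}{(L+1)!}\le e^{-L}.$$

Given $\Lambda$, the variables $\xi$ and $\Psi$ are independent. Hence
$$\mathbb E_\lambda|e^{i\xi}-\Pi\Psi|^2\le2\,\mathbb E_\lambda|e^{i\xi}-\Pi|^2\;\mathbb E_\lambda\Psi^2+2\,\mathbb E_\lambda(1-\Psi)^2.$$
Fix $\theta$ so small that $(1+(2e/\varepsilon)^L)^2e^{-N/8}\le1$ for large $J$. By (6), the right side above is then at most $4$ for every $\lambda$. It is at most $4e^{-cR^2}$ when $\sqrt\lambda\le R/56$. Integrating against $\kappa$ gives
$$\mathbb E|e^{i\xi}-\Pi\Psi|^2\le CR^{-2\nu}.$$

By (5), $\Pi\Psi=\sum_yc_ye^{i\langle y,\omega\rangle}$ is a finite sum over points $y\in E$, with real coefficients. Since $R^2\le C2^J$, its mass $M$ is at most $\exp(C_52^J)$ for some constant $C_5$. By (2),
$$\mathbb E\Big(Z(x)-\sum_yc_yZ(y)\Big)^2\le CW^{-2\nu}.$$

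*Step 4: reduction to $n$ noisy observations.* We use Maurey's sampling argument [10]. Draw design points $Y_1,\dots,Y_n$ independently with probabilities $|c_y|/M$, and predict by
$$\frac Mn\sum_{j=1}^n\operatorname{sign}(c_{Y_j})\,\big(Z(Y_j)+\epsilon_j\big).$$
Given $Z$, this is an unbiased estimator of $\sum_yc_yZ(y)$. It adds at most $M^2(1+\rho)/n$ to the mean squared error. Some deterministic design does at least as well as the average.

Choose the largest $J$ with $\exp(2C_52^J)\le\sqrt n$. Then $2^J\asymp\log n$ and
$$e_n(F)\le CW^{-2\nu}+(1+\rho)n^{-1/2}.$$
Here $W\asymp(\log n)^{1/2-s}$ if $s<1/2$, and $W\asymp\log\log n$ if $s=1/2$. This proves the upper bounds. ∎

The standard facts on Gaussian concentration and maxima used above can be found in [2].
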